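# ONE COUNTER READING: NEAR-OPTIMAL SECRET CHALLENGES FOR AUDITING NET MOE WORK

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts (MoE) router can hide a secret challenge in its random choices without changing their distribution. SentinelMark-MoE uses such challenges to audit a backend, but it needs a trusted report and a selector bit for every decision. We ask what remains possible when the auditor receives only one reading of cumulative expert counters.

We study known, mixing Markov workloads in which routing randomness reaches every counter direction, and we assume ideal shared randomness. One number $\kappa$ governs the answer: the share of the count covariance caused by routing choices, summed over directions. We construct an online selector that preserves the routing distribution exactly and sends no metadata. After $T$ decisions, the auditor misses a net change of size $\Delta\le\sqrt T$ with probability $O(\Delta^{-\theta})$, uniformly in $T$. Some $\theta>0$ is always attainable, and for $\kappa\ge8$ so is every $\theta<(\sqrt\kappa-\sqrt{2\log\kappa})^2$. Conversely, if the workload adds any long-run variance to the counts, no distribution-preserving online selector attains $\theta>\kappa$.

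In that case the optimal exponent is $(1-o(1))\kappa$ as $\kappa$ grows. Both bounds are halved when the backend can also choose the router's inputs. If the reading time is unannounced, a constant fraction of $\kappa$ remains attainable for large $\kappa$. The results are information-theoretic and concern net changes in counts.

## 1 Introduction

An MoE model sends each token to a few experts, and a backend performs the expert calls. SentinelMark-MoE (Anonymous, 2026) showed that the router's own randomness can test this backend. A secret score chooses between two sampled routes. The routing distribution stays the same, yet an auditor with the key can test whether the chosen routes ran.

The price is trusted observation. That paper reports about 135–630 observer bytes per decision, and it finds that the observation decides which attacks are visible. Detailed route records are also sensitive, since expert selections can reveal the input text (Nuriyev & Kulp, 2026). A far weaker observer is a meter, with one cumulative counter per expert.

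We study the following question: *how well can a secret challenge certify expert work from one meter reading?* There is reason to expect little. After $T$ decisions, inputs unknown to the auditor have moved each count by about $\sqrt T$. The selector cannot foresee these inputs. It cannot simply steer the counts back either, because its routes would then have the wrong distribution.

We remove this $\sqrt T$ barrier and bound how far any method can go. Under the workload assumptions of Section 2, our four contributions are:

- We give a distribution-preserving audit that uses one scheduled reading and no selector metadata. Its miss probability falls as a power of the net change, with constants independent of the length of the history.
- We prove an upper bound for all distribution-preserving online selectors, provided the workload contributes count variance. The two exponents agree to first order as the quantity $\kappa$ in Equation (2) grows.
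- We obtain the same conclusion, with $\kappa/2$ in place of $\kappa$, when the backend controls later router inputs.
- We give one selector that works for every fixed reading time. For large $\kappa$ it loses only a constant factor in the exponent.

## 2 Problem, Scope, and Related Work

**Routing and workload.** At decision $t$, the selector sees a context $z_t$ in a standard Borel space. It picks a route $x_t$ from a finite set. The declared sampler is $\mathcal D(\cdot\mid z)$. A route may be a whole capacity-constrained assignment. It adds $\phi(x_t)\in\mathbb Z^d$ to the intended counts
$$S_t=S_0+\sum_{i\le t}\phi(x_i).$$
The vector $S_0$ represents an arbitrary earlier history and is unknown to the auditor. When layer totals are known, we omit one redundant counter per layer.

The nominal workload draws $z_{t+1}$ from a kernel $P(\cdot\mid z_t,x_t)$ using fresh randomness. Selector and auditor know $\mathcal D$ and $P$. Let $\bar P$ be the induced kernel on contexts. Our mixing assumption is:

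**(M)** Every bounded measurable $f$ can be written as $f=\bar f+u_f-\bar Pu_f$, with $\bar f$ constant and $u_f$ bounded and measurable.

We call $\bar f$ the long-run mean. Assumption (M) holds for i.i.d. contexts and for finite irreducible chains. It also holds for i.i.d. requests of bounded length served one after another, whatever the dependence within a request.

**Selector.** The key $K$ contains all randomness of the selector and auditor. The selector is online: it chooses $x_t$ before seeing $z_{t+1}$. It is *preserving* if
$$\mathbb P[x_t=x\mid z_1,x_1,\dots,z_t]=\mathcal D(x\mid z_t)$$
whenever contexts are generated from the visible history and randomness independent of $K$.

**Observation and attacker.** The auditor receives $K$, $T$, and the executed counts $Y\in\mathbb Z^d$. Under correct execution the workload is nominal and $Y=S_T$. The backend sees all contexts and selected routes, but not $K$. We let it choose any $Y$ at the end.

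A *passive* backend leaves the workload nominal, as when the audited layer does not affect its own inputs. A *steering* backend also chooses the contexts adaptively. This covers attacks that disturb later layers or later tokens.

**The auditable dimension.** Put $F(z)=\sum_x\mathcal D(x\mid z)\phi(x)$. By (M), $F=m+u-\bar Pu$, where $u$ is unique up to a constant. Define $M_t=S_t-tm+u(z_{t+1})$. Then $M_t-M_{t-1}=\xi_t+\eta_t$, where $\xi_t=\xi(z_t,x_t)$ and
$$\xi(z,x)=\phi(x)-m+Pu(z,x)-u(z),\qquad \eta_t=u(z_{t+1})-Pu(z_t,x_t).\tag{1}$$
The first term is the effect of a routing choice on present and future counts. The second is the effect of the next input. Let $\Sigma_c$ and $\Sigma_e$ be their long-run covariances, and put $\Sigma=\Sigma_c+\Sigma_e$. We assume throughout that $\Sigma_c$ is positive definite, and define
$$\kappa=\operatorname{tr}(\Sigma^{-1}\Sigma_c)\in(0,d].\tag{2}$$
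Thus $\kappa<d$ exactly when $\Sigma_e\ne0$. We use the norm $\|v\|^2=v^\top\Sigma^{-1}v$ and natural logarithms. Other norms give the same exponents.

**Audit exponent.** An exponent $\theta$ is *attainable* against a class of backends if, for each $\alpha\in(0,1)$, there is a constant $C$ with the following property. For every $T$, some preserving selector and auditor have false-alarm probability at most $\alpha$ and satisfy
$$\mathbb P[\text{accept and }\|Y-S_T\|\ge\Delta]\le C\Delta^{-\theta},\qquad 1\le\Delta\le\sqrt T.\tag{3}$$
Both requirements must hold for all $S_0$ and $z_1$, and (3) for every backend in the class. Write $\theta_{\rm pass}$ and $\theta_{\rm steer}$ for the suprema.

**Related work.** Distribution-preserving text watermarks give the detector the generated sequence (Christ et al., 2024; Dathathri et al., 2024). The watermark of Zhao et al. (2024) is visible in a histogram, but changes the distribution. Sokota et al. (2022) and Chen & Gündüz (2026) embed messages in trajectories of a Markov decision process while preserving its policy. Wang & Moulin (2008) study perfectly secure steganography when the encoder sees the cover in advance. We know of no earlier bound for an online preserving sender whose receiver sees only totals.

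Our construction adapts dirty-paper coding (Costa, 1983) and its successive use (Caire & Shamai, 2003). The codebooks use the Poisson functional representation (Li & El Gamal, 2018), which Li & Anantharam (2021) apply to channels with encoder side information. As in Lapidoth (1996), we use a Gaussian score for non-Gaussian noise. Hiding a target in an ordinary-looking walk recalls insider trading models (Kyle, 1985; Back, 1992). Our discrete version uses Lindeberg replacement as a coupling, in the spirit of Zhai (2018). The counting step in the converse follows the logic of authentication bounds (Simmons, 1984).

## 3 Method and Guarantees

The following heuristic explains $\kappa$. A choice made $n$ decisions before the reading has covariance $\Sigma_c$. Later events add noise of covariance $n\Sigma$. Earlier events need not count as noise, because the selector already knows them. The choice can therefore supply about $\kappa/(2n)$ nats of evidence. A change of size $\Delta$ is visible above the later noise when $n\lesssim\Delta^2$. Summing over these ages gives $\kappa\log\Delta$.

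Change coordinates so that $\Sigma=I$. Write $A=\Sigma_c$ and $B=A^{1/2}$. The method has three parts.

**A Gaussian driver.** We divide decisions into blocks of fixed length $b$. Block $i$ receives a secret standard Gaussian vector $g_i$. The driver in Section B.1 selects routes online with exactly the declared law. It makes the block sum of $\xi_t$ close to $\sqrt b\,Bg_i$.

**Probes at many scales.** A *probe* consists of a start $s$, a gain $\gamma>0$, and a unit vector $\psi=(\psi_i)$ supported on finitely many blocks $i>s$. We use an orthonormal family of probes, with each block in finitely many supports. Each probe hides a challenge in the coefficient $\sum_i\psi_ig_i$.

**Secret codebooks.** Each probe has an independent Poisson process $\Pi_\psi$ of unit intensity on $\mathbb R^d\times(0,\infty)$. For a positive density $f$, put
$$\Lambda(\Pi,f)=\min_{(o,\tau)\in\Pi}\tau/f(o).$$
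Let $p$ and $q$ be the densities of $N(0,I)$ and $N(0,I-wA)$, where $0<w<1$. Section A specifies the probes, and Section B fixes $b$, $r$, and $c_\alpha$.

**Algorithm 1** Multiscale challenge and test

*Selector.* Draw i.i.d. $g_i^\circ\sim N(0,I)$. For each block $i$:

1. For each probe with $s=i-1$, set $a_\psi=\gamma BM_{sb}/\sqrt b$. Let $U_\psi$ be the location attaining $\Lambda(\Pi_\psi,p(\cdot-a_\psi))$. Set $h_\psi=U_\psi-a_\psi$.
2. Set $g_i=g_i^\circ+\sum_\psi\psi_i\big(h_\psi-\sum_l\psi_lg_l^\circ\big)$.
3. Run the driver with input $g_i$.

*Auditor.* Take the probes $\psi^1,\dots,\psi^L$ assigned to time $T$, ordered from fine to coarse.

4. Compute $\Lambda_j=\Lambda\big(\Pi_{\psi^j},\,q(\cdot-\gamma_jB(Y-Tm)/\sqrt b)\big)$.
5. Accept if $\sum_{j\le k}\log(1/\Lambda_j)\ge kr-c_\alpha$ for every $k\le L$.

The anchor $a_\psi$ absorbs everything that happened before the probe started. Correct counts point back near the chosen codeword. Altered counts point, at all sufficiently fine scales, to parts of the codebooks that the backend cannot predict.

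### 3.1 Main theoretical results

All statements assume (M), $\Sigma_c\succ0$, and ideal randomness. Let $\gamma_{\rm E}$ be Euler's constant, and define
$$\mathcal I(x)=\sup_{0<\beta<1}\{\beta(x+\gamma_{\rm E})-\log\Gamma(1-\beta)\}.$$
This function is positive for $x>0$, and $\mathcal I(x)\ge x-1-\log x$ for $x>1$.

**Theorem 3.1 (One reading suffices).** *Fix $w\in(0,1)$ and*
$$0<\theta<\frac{2\,\mathcal I(w\kappa/2)}{\log(1/(1-w))}.$$
*If the selector knows $T$, Algorithm 1 is preserving and simultaneously attains $\theta$ against passive backends and $\theta/2$ against steering backends. For $\kappa\ge8$, a suitable $w$ allows every $\theta<(\sqrt\kappa-\sqrt{2\log\kappa})^2$.*

**Theorem 3.2 (No selector exceeds the auditable dimension).** *Suppose $\kappa<d$, and fix $\alpha<1$ and $\varepsilon>0$. There is $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$ and $T\ge\Delta^{2+\varepsilon}$. Take any preserving selector and any auditor with false-alarm probability at most $\alpha$. The auditor may know $S_0$ and $z_1$.*

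1. *There is a fixed $v\in\mathbb Z^d$ with $\Delta\le\|v\|\le\Delta^{1+\varepsilon}$ such that, under the nominal workload, $Y=S_T+v$ is accepted with probability at least $\Delta^{-\kappa-\varepsilon}$.*
2. *Some steering backend obtains acceptance together with $\|Y-S_T\|\ge\Delta$ with probability at least $\Delta^{-\kappa/2-\varepsilon}$.*

For $8\le\kappa<d$, the two theorems give
$$\big(\sqrt\kappa-\sqrt{2\log\kappa}\big)^2\le\theta_{\rm pass}\le\kappa,\qquad \big(\sqrt\kappa-\sqrt{2\log\kappa}\big)^2\le2\theta_{\rm steer}\le\kappa.\tag{4}$$

**Theorem 3.3 (The reading time may be unannounced).** *For $0<\theta<\mathcal I(\kappa/224)/\log2$, one preserving selector that does not depend on $T$ attains $\theta$ against passive backends and $\theta/2$ against steering backends. The guarantee holds at each fixed $T$. Once $\kappa$ exceeds an absolute constant, we may take $\theta=\kappa/160$.*

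Section A states the common result behind Theorems 3.1 and 3.3. The proofs follow in Section B.

## 4 Evaluating the Exponent

**Near ties.** Consider i.i.d. contexts and top-1 routing among $E$ experts, with $p_e=\mathcal D(e\mid z)$. Here $\xi=\phi(x)-F(z)$. The squared norm of a count change with zero sum is $\sum_ev_e^2/\mathbb E p_e$. Hence
$$\kappa=\sum_{e=1}^E\frac{\mathbb E[p_e(1-p_e)]}{\mathbb E[p_e]}.$$
Suppose average loads are equal, a fraction $a$ of tokens has a fair tie between two experts, and all other routes are deterministic. If the ties connect the experts, then $\Sigma_c\succ0$ and $\kappa=aE/2$.

**Two candidates.** With i.i.d. contexts, a selector can also work from two sampled routes, as in SentinelMark-MoE. We include the pair in the context and declare a uniform choice between its members. Then $\xi$ is plus or minus half the difference of their count vectors. This halves $\Sigma_c$ and leaves $\Sigma$ unchanged. Theorems 3.1 and 3.3 therefore apply with $\kappa/2$.

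**Selectors without memory.** Call a selector *memoryless* if $x_t$ depends only on $(K,t,z_t)$. Fresh-tag tournaments have this form.

**Proposition 4.1 (The square-root barrier).** *Suppose contexts are i.i.d. and each of two routes $x,x'$ is forced by the sampler with probability at least $p_0>0$. Put $v=\phi(x)-\phi(x')$. For any preserving memoryless selector and any integer $k$, an auditor with false-alarm probability $\alpha$ accepts $S_T+kv$ with probability at least $1-\alpha-|k|/\sqrt{2p_0T}$.*

In this setting, memoryless rules need a change of order $\sqrt T$. Theorem 3.1 detects changes above a constant size at any fixed confidence.

## 5 Discussion

The two bounds explain what limits an audit based on totals. Past noise can be absorbed, however large it is. Future noise cannot be cancelled by a preserving selector. It leaves $d-\kappa$ dimensions' worth of uncertainty even for an auditor with the key. The auditor must accept that many outcomes, and a backend can guess one.

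Several limits remain. Changes that cancel in the totals are invisible, and expert outputs are not checked. False-alarm control needs the declared workload during the $T$ decisions, although preservation holds for every workload. Theorem 3.3 covers a fixed reading time, not continuous monitoring. If the selector can send an authenticated digest of $S_T$, direct comparison is stronger than any audit studied here.

We use real arithmetic and make no running-time claim. The constants depend on $d$ and the workload, and they may be large. We do not close the gap in (4) at fixed $\kappa$, and we do not find the best constant for unannounced readings.

## 6 Conclusion

For known mixing workloads with nondegenerate routing randomness, one counter reading audits net expert work at a resolution independent of the history's length. When the workload also contributes variance, the best exponent for a scheduled reading is $\operatorname{tr}(\Sigma^{-1}\Sigma_c)$, to first order as this quantity grows. It is half as large against a backend that steers the inputs.

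## A Expanded Theoretical Results

### A.1 Conventions

We keep $\Sigma=I$, so $\operatorname{tr}A=\kappa$ and $\operatorname{tr}\Sigma_e=d-\kappa$. Constants $c,C>0$ may depend on the model and on fixed parameters. They never depend on $T$, $\Delta$, $S_0$, $z_1$, or the backend. In the converse they also do not depend on the selector or auditor.

The increments of $M$ are bounded for every context sequence. Now suppose the selector is preserving and the workload is nominal. Then $(\xi_t,\eta_t)$ is a martingale difference for the visible history. Its conditional covariance is block diagonal, with blocks that we write as $C_c(z_t)$ and $C_e(z_t)$. For bounded $f$ with long-run mean $\bar f$,
$$\Big\|\sum_{t=s+1}^{s+n}\big(f(z_t,x_t)-\bar f\big)\Big\|_{L^2}\le C\sqrt n.\tag{5}$$
To see this, subtract the conditional mean given $z_t$ and apply (M) to that mean. The sum becomes a bounded term plus sums of bounded martingale differences.

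### A.2 Conditions on the probes

A probe design has *parameters* $(\lambda,w)$, with $\lambda>1$ and $0<w<1$, if it assigns to each $T$ a block index $N$ and distinct probes $\psi^1,\dots,\psi^L$ satisfying three conditions. The constants here must not depend on $b$.

- **(D1)** $0\le T-Nb<2b$ and $\lambda^L\ge cN$.
- **(D2)** The start $s_j<N$ and the support of $\psi^j$ lie within $C\lambda^j$ of $N$. Also $|\psi^j_i|\le C\lambda^{-j/2}$ and $c\lambda^{-j/2}\le\gamma_j\le C\lambda^{-j/2}$.
- **(D3)** $w_j:=2\gamma_j\sum_{i\le N}\psi_i^j-\gamma_j^2(N-s_j)\ge w$.

**Proposition A.1 (From probes to an audit).** *Take a design with parameters $(\lambda,w)$, and let $0<\theta<2\mathcal I(w\kappa/2)/\log\lambda$. For suitable $b$, $r$, and $c_\alpha$, Algorithm 1 is preserving. It attains $\theta$ against passive backends and $\theta/2$ against steering backends.*

### A.3 Two designs

**Scheduled reading.** For $\lambda>1$, define
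$$n_0=1,\qquad n_j=\lceil\lambda n_{j-1}\rceil,\qquad \ell_j=n_j-n_{j-1}.\tag{6}$$
Then $\lambda^j\le n_j\le C\lambda^j$ and $\ell_j/n_j\ge1-1/\lambda$. Put $N=\lfloor T/b\rfloor$. For each $j\ge1$ with $n_j\le N$, let $\psi^j$ equal $\ell_j^{-1/2}$ on $(N-n_j,N-n_{j-1}]$. Its start is $N-n_j$ and its gain is $\sqrt{\ell_j}/n_j$.

**Unannounced reading.** Group the blocks into pairs. Pair $i$ contains block $2i-e$ of class $e\in\{0,1\}$. For each class $e$ and level $j\ge1$, take all intervals $(a,a+4^j]$ of pairs with
$$a\ge4^j,\qquad a\equiv e(4^j-1)/3\pmod{4^j}.$$
The probe equals $2^{-j}$ on the class-$e$ blocks in the first half and $-2^{-j}$ on those in the second half. Its start is $2a$ and its gain is $2^{-j}/14$. These are two shifted Haar systems.

## B Complete Proofs

### B.1 The Gaussian driver

**Lemma B.1.** *For every $\epsilon>0$, there are $b$ and an online procedure for $b$ decisions, with secret input $g\sim N(0,I)$, that is preserving. Under the nominal workload from any initial context, $D=(M_b-M_0)/\sqrt b$ satisfies*
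$$\mathbb ED=0,\qquad\|\mathbb E DD^\top-I\|\le\epsilon,\qquad\|\mathbb E Dg^\top-B\|\le\epsilon.$$

*Proof.* Fix $\sigma>0$. The procedure keeps a matrix $V$ and a hidden vector $R$. Initially $V=b(A+\sigma I)$ and $R=V^{1/2}g$. We maintain the invariant that $R\sim N(0,V)$ given the visible history.

At context $z$, put $V'=V-C_c(z)$. If $V'\succeq(\sigma b/2)I$ fails, abandon $R$ and sample the remaining routes directly from $\mathcal D$. Otherwise let $\varphi$ be the $N(0,V')$ density, and put
$$\tilde f(y)=\sum_x\mathcal D(x\mid z)\,\varphi(y-\xi(z,x)).$$
Use a maximal coupling to turn $R$ into $\tilde R\sim\tilde f$. Select $x$ with probability proportional to $\mathcal D(x\mid z)\varphi(\tilde R-\xi(z,x))$. Continue with $V'$ and $R'=\tilde R-\xi(z,x)$.

The pair $(x,R')$ has conditional law $\mathcal D(\cdot\mid z)\otimes N(0,V')$. The next context depends only on visible data and independent randomness. This proves both the invariant and preservation.

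Both $N(0,V)$ and $\tilde f$ are convolutions of $\varphi$ with a centered law of covariance $C_c(z)$ and bounded third moment. Expand $\varphi(\cdot-v)$ to second order in $v$. The remainder has $L^1$ norm at most $C\|V'^{-1/2}v\|^3$. The other terms agree after averaging. Hence $\mathbb P[\tilde R\ne R]\le C(\sigma b)^{-3/2}$ at each step.

Now take the nominal workload. The matrices $b(A+\sigma I)-\sum_{i\le t}C_c(z_i)$ decrease with $t$. By (5), the last is $\sigma bI+O_{L^2}(\sqrt b)$. So, with probability tending to one as $b\to\infty$, there is no abandonment and every coupling succeeds.

On this event, $\sum_t\xi_t=R_{\rm initial}-R_{\rm final}$. The invariant bounds the second moment of $R_{\rm final}$ on this event by $\sigma bd+C\sqrt b$. Off the event, use Cauchy–Schwarz and the bounded fourth moments of $g$ and $b^{-1/2}\sum_t\xi_t$. Uniformly in the initial context,
$$\mathbb E\Big\|b^{-1/2}\sum_t\xi_t-(A+\sigma I)^{1/2}g\Big\|^2\le\sigma d+o(1).$$
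Each $\eta_t$ has mean zero given $g$. Also $\mathbb ED=0$, and (5) gives $\mathbb EDD^\top\to I$. Choose $\sigma$ small and then $b$ large. □

### B.2 Averaging over scales

**Lemma B.2.** *Let $(W_i)$ be vector martingale differences bounded in $L^8$, and let $\lambda>1$. For $j\ge1$, put $V_j=\sum_iC_{ji}W_i$, where the deterministic matrices satisfy*
$$\|C_{ji}\|\le C\lambda^{-j/2}\mathbf 1\{|i-N|\le C\lambda^j\}.$$
*Define $\langle V_j\rangle=\sum_iC_{ji}\,\mathbb E[W_iW_i^\top\mid\text{past}]\,C_{ji}^\top$. For uniformly bounded deterministic symmetric matrices $H_j$, and any set of $k$ indices $j$,*
$$\Big\|\sum_j\big(V_j^\top H_jV_j-\operatorname{tr}(H_j\langle V_j\rangle)\big)\Big\|_{L^4}\le C\sqrt k.$$

*Proof.* Put $G_{il}=\sum_jC_{ji}^\top H_jC_{jl}$ and $e_j(i)=\lambda^{-j/2}\mathbf 1\{|i-N|\le C\lambda^j\}$. Since $e_j\cdot e_{j'}\le C\lambda^{-|j-j'|/2}$,
$$\sum_{i,l}\|G_{il}\|^2\le C\sum_{j,j'}(e_j\cdot e_{j'})^2\le Ck.$$
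The expression in the lemma is the sum of the martingale differences
$$d_l=2\sum_{i<l}W_i^\top G_{il}W_l+W_l^\top G_{ll}W_l-\mathbb E[W_l^\top G_{ll}W_l\mid\text{past}].$$
For any martingale differences and $p\ge2$, the inequalities of Burkholder (1973) and Minkowski give $\|\sum_l d_l\|_{L^p}^2\le C_p\sum_l\|d_l\|_{L^p}^2$. Apply this with $p=8$ to $\sum_{i<l}W_i^\top G_{il}$. Hölder's inequality then gives $\|d_l\|_{L^4}^2\le C\sum_{i\le l}\|G_{il}\|^2$. A second application, with $p=4$, finishes the proof. □

### B.3 Proof of Proposition A.1

Choose $r<\gamma_{\rm E}+w\kappa/2$ and $\beta,\zeta\in(0,1)$ such that
$$(2-2\zeta)\big(\beta r-\log\Gamma(1-\beta)\big)>\theta\log\lambda.\tag{7}$$

**Poisson facts.** The map $(o,\tau)\mapsto(o,\tau/f(o))$ sends $\Pi$ to a Poisson process of intensity $f(o)\,do\,d\tau$. Therefore $\Lambda(\Pi,f)$ is exponential with mean one. The minimizing location has density $f$ and is independent of $\Lambda$. Given both, the other points of $\Pi$ form a unit Poisson process on $\{\tau>\Lambda f(o)\}$.

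**Preservation.** Order the probes by start. Given the earlier codebooks and all randomness other than codebooks, the anchor $a_\psi$ is fixed. Translating $\Pi_\psi$ by $-a_\psi$ leaves its law unchanged. The translated processes are thus independent unit Poisson processes, independent of the other randomness.

We may therefore generate the experiment in a different order. For each probe, draw independent $h_\psi\sim N(0,I)$, $\omega_\psi\sim\mathrm{Exp}(1)$, and a unit Poisson process $\Pi'_\psi$. Run the selector using the $h_\psi$. Then define $\Pi_\psi$ as the translate by $a_\psi$ of
$$\{(h_\psi,\omega_\psi p(h_\psi))\}\cup\big(\Pi'_\psi\cap\{\tau>\omega_\psi p(o)\}\big).\tag{8}$$
The variables $\omega_\psi$ and $\Pi'_\psi$ are independent of the $h_\psi$, the transcript, and $Y$.

Step 2 replaces the coefficients of $g^\circ$ along an orthonormal family by independent standard Gaussians. Hence the $g_i$ are i.i.d. standard Gaussians, and $\sum_i\psi_ig_i=h_\psi$. Lemma B.1 gives preservation.

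Index the auditor's probes by $j$. The chosen codeword contributes the value $\omega_jp(h_j)/q(R_j)$ to the minimum $\Lambda_j$, where
$$R_j=h_j-\gamma_jB\,(Y-Tm-M_{s_jb})/\sqrt b.\tag{9}$$

**False alarms.** Assume correct execution, and put $D_i=(M_{ib}-M_{(i-1)b})/\sqrt b$. By (D1) and the boundedness of $u$,
$$R_j=R_j^\circ+O(\lambda^{-j/2}),\qquad R_j^\circ=\sum_i\psi_i^jg_i-\gamma_jB\sum_{s_j<i\le N}D_i.$$
Write $Q=I-wA$. Since $-\log\det Q\ge w\kappa$,
$$\log(1/\Lambda_j)\ge-\log\omega_j+\tfrac12w\kappa+\tfrac12\|h_j\|^2-\tfrac12R_j^\top Q^{-1}R_j.$$

The vectors $W_i=(g_i,D_i\mathbf 1\{i\le N\})$ are martingale differences when inputs and blocks are revealed in order. Azuma's inequality bounds their moments. We apply Lemma B.2 to $V_j=(h_j,R_j^\circ)$. We have $\langle h_j\rangle=I$. By (D2), both $\gamma_j\sum_i|\psi_i^j|$ and $\gamma_j^2(N-s_j)$ are bounded. Lemma B.1 and (D3) then give
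$$\langle R_j^\circ\rangle\preceq I-w_jA+C_1\epsilon I\preceq Q+C_1\epsilon I,$$
where $C_1$ does not depend on $b$.

The variables $-\log\omega_j$ are i.i.d., with mean $\gamma_{\rm E}$ and finite fourth moment. Replacing every $R_j$ by $R_j^\circ$ changes the sum over $j$ by $O(1)$ in $L^4$. Consequently
$$\sum_{j\le k}\log(1/\Lambda_j)\ge k\big(\gamma_{\rm E}+\tfrac12w\kappa-\tfrac12C_1\epsilon\operatorname{tr}Q^{-1}\big)+\Xi_k,\qquad\|\Xi_k\|_{L^4}\le C\sqrt k.$$
Fix $\epsilon$, and with it $b$, so that the coefficient of $k$ exceeds $r$. By Markov's inequality and a union bound, the rejection probability is at most
$$\sum_{k\ge1}\frac{Ck^2}{(ck+c_\alpha)^4}.$$
This is at most $\alpha$ for large $c_\alpha$.

**Missed changes.** It suffices to treat large $\Delta\le\sqrt T$. Put $k=\lfloor(2-2\zeta)\log_\lambda\Delta\rfloor$ for a passive backend, and $k=\lfloor(1-\zeta)\log_\lambda\Delta\rfloor$ for a steering backend. By (D1), $k\le L$. Let $\mathcal E$ be the event that, for every $j\le k$,
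$$\|h_j\|\le\Delta^{\zeta/2},\qquad\|M_T-M_{s_jb}\|\le\Delta/3.$$
The second expression spans at most $C\lambda^k$ decisions. For a passive backend we bound it by Azuma's inequality. For a steering backend it is surely at most $C\Delta^{1-\zeta}$. In both cases $\mathbb P[\mathcal E^c]\le Ck\exp(-c\Delta^\zeta)$.

Suppose $\mathcal E$ holds and $\|Y-S_T\|\ge\Delta$. Because $B$ is invertible, (9) gives
$$\|R_j\|\ge c\lambda^{-j/2}\Delta-\Delta^{\zeta/2}\ge c'\Delta^\zeta.$$
Thus $p(h_j)/q(R_j)\ge k$ for large $\Delta$.

Let $\omega_j'$ be the auditor's minimum computed over the whole translate of $\Pi_j'$. By (8), $\Lambda_j\ge\min(k\omega_j,\omega_j')$. Given the transcript and $Y$, all the $\omega_j$ and $\omega'_j$ are independent unit exponentials. Therefore
$$\mathbb E\prod_{j\le k}\min(k\omega_j,\omega_j')^{-\beta}=(1+1/k)^{\beta k}\,\Gamma(1-\beta)^k\le e\,\Gamma(1-\beta)^k.$$
Acceptance requires $\prod_{j\le k}\Lambda_j^{-\beta}\ge e^{\beta(kr-c_\alpha)}$. By Markov's inequality, the probability in (3) is at most
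$$\mathbb P[\mathcal E^c]+e^{1+\beta c_\alpha}\exp\{-k(\beta r-\log\Gamma(1-\beta))\}.$$
By (7), this is $O(\Delta^{-\theta})$ in the passive case and $O(\Delta^{-\theta/2})$ in the steering case. □

### B.4 Proofs of Theorems 3.1 and 3.3

The expansion $\log\Gamma(1-\beta)=\gamma_{\rm E}\beta+O(\beta^2)$ shows that $\mathcal I(x)>0$ for $x>0$. For $x>1$, take $\beta=1-1/x$ and use $\Gamma(1/x)\le x$. This gives $\mathcal I(x)\ge x-1-\log x$.

**Scheduled reading.** Take $\lambda=1/(1-w)$. The scheduled probes have disjoint supports, and (6) gives (D1) and (D2). Direct substitution gives $w_j=\ell_j/n_j\ge w$. Proposition A.1 applies.

For $\kappa\ge8$, take $w=\sqrt{2\log\kappa/\kappa}$. Then $w<2/e$ and $w\kappa/2>1$, so
$$\mathcal I(w\kappa/2)\ge w\kappa/2-\log\kappa=w(1-w)\kappa/2.$$
Since $\log\lambda\le w/(1-w)$, the bound on the exponent is at least $\kappa(1-w)^2=(\sqrt\kappa-\sqrt{2\log\kappa})^2$.

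**Unannounced reading.** Probes of different classes have disjoint supports, as do distinct probes of one class and level. Within a class, the endpoints and midpoint of an interval belong to every finer grid. So a coarser probe is constant on the support of a finer probe, whose entries sum to zero. The family is therefore orthonormal. The condition $a\ge4^j$ puts each block in finitely many supports.

Given $T$, put $n=\lfloor T/(2b)\rfloor$ and $N=2n$. Consider a level with $2\cdot4^j\le n$. In each class, let $a$ be the last grid point not exceeding $n$, and put $f=(n-a)/4^j$. The two values of $f$ differ, modulo one, by $(1-4^{-j})/3\in[1/4,1/3)$. Hence one of them lies in $[1/8,7/8]$. We assign that probe to level $j$.

Conditions (D1) and (D2) hold with $\lambda=4$. The probe's partial sum through $N$ is $2^j\min(f,1-f)$, and $N-s_j=2f4^j$. Thus
$$w_j=\frac{\min(f,1-f)}7-\frac f{98}\ge\frac1{56}-\frac1{112}=\frac1{112}.$$
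Apply Proposition A.1. The last claim of Theorem 3.3 follows from $224\log2<160$. □

### B.5 The key cannot predict the counts too well

**Lemma B.3.** *Fix $0<\rho<d-\kappa$. Choose $\lambda>1$ with $(1-1/\lambda)(d-\kappa)>\rho\log\lambda$, and use the sequence (6). Take a preserving selector and the nominal workload. Let $0\le a<k$ with $n_k\le T$. Let $\mathcal H$ be generated by $K$ and the transcript through $z_{T-n_k+1}$. There is a transcript event $G_{a,k}$, of probability at least $1-C/\sqrt{k-a}$, such that for every $y$,*
$$\mathbb P\big[\|S_T-y\|\le\sqrt{n_a},\ G_{a,k}\mid\mathcal H\big]\le\lambda^{-\rho(k-a)/2}.$$

*Proof.* We bet that the workload noise will move toward $y$. Stage $j$ consists of the decisions $T-n_j<t\le T-n_{j-1}$. Put $\vartheta_j=(y-Tm-M_{T-n_j})/n_j$ and
$$\mathcal L_y=\prod_{j=a+1}^k\ \prod_{t\in\text{stage }j}\frac{\exp(\vartheta_j\cdot\eta_t)}{\Phi_t(\vartheta_j)},\qquad\Phi_t(\vartheta)=\mathbb E[e^{\vartheta\cdot\eta_t}\mid z_t,x_t].$$
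Each $\vartheta_j$ is known when its stage begins. The next context follows $P$ even given $K$. Hence $\mathbb E[\mathcal L_y\mid\mathcal H]=1$.

The variable $\mathcal L_y$ depends only on the transcript. By preservation, we can estimate it without reference to the key. Let $\Omega_t=\mathbb E[\eta_t\eta_t^\top\mid z_t,x_t]$. Since $\eta_t$ is centered and bounded, Taylor's theorem gives
$$\log\Phi_t(\vartheta)\le\tfrac12\vartheta^\top\Omega_t\vartheta+C\|\vartheta\|^3$$
for all $\vartheta$. With sums over stage $j$, define
$$X_j=\frac{M_T-M_{T-n_j}}{\sqrt{n_j}},\qquad Z_j=\frac{\sum_t\eta_t}{\sqrt{n_j}},\qquad J_j=\frac{\sum_t(\Omega_t-\Sigma_e)}{n_j}.$$
Each moment of $X_j$ and $Z_j$ is bounded uniformly in $j$. By (5), $\|J_j\|_{L^2}\le C\lambda^{-j/2}$.

If $\|S_T-y\|\le\sqrt{n_a}$, then $\|\sqrt{n_j}\,\vartheta_j-X_j\|\le C\lambda^{-(j-a)/2}$. For every such $y$ we get $\log\mathcal L_y\ge\Theta$, where
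$$\Theta=\sum_{j=a+1}^k\Big[X_j\cdot Z_j-\frac{\ell_j}{2n_j}X_j^\top\Sigma_eX_j-C\big(\lambda^{-(j-a)/2}+\|J_j\|\big)\big(1+\|X_j\|+\|Z_j\|\big)^3\Big].$$
This expression does not involve $y$. Its error terms have total expectation $O(1)$, by Cauchy–Schwarz.

Apply Lemma B.2 with $W_t=(\xi_t,\eta_t)$ and $V_j=(X_j,Z_j)$. By (5), the trace term for the $j$th quadratic form is
$$\frac{\ell_j}{n_j}\operatorname{tr}\Sigma_e-\frac{\ell_j}{2n_j}\operatorname{tr}\Sigma_e+O_{L^2}(\lambda^{-j/2}).$$
Therefore
$$\Theta\ge\tfrac12(k-a)(1-1/\lambda)(d-\kappa)-\Xi,\qquad\mathbb E|\Xi|\le C\sqrt{k-a}.$$
Let $G_{a,k}=\{\Theta\ge\frac12\rho(k-a)\log\lambda\}$. Markov's inequality for $|\Xi|$ bounds the probability of its complement. Conditional Markov's inequality for $\mathcal L_y$ proves the displayed claim. □

### B.6 Proof of Theorem 3.2

Choose $\rho\in(0,d-\kappa)$ and $0<\delta<\varepsilon/2$ so that $(d-\rho)(1+\delta)<\kappa+\varepsilon$. Take $\lambda$ from Lemma B.3. The set of accepted readings depends only on $K$, so it is $\mathcal H$-measurable.

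For a given $k$, let $\mathcal B$ be the set of count vectors within $R\sqrt{n_k}$ of $Tm+M_{T-n_k}$. This set is also $\mathcal H$-measurable. By Chebyshev's inequality, a large constant $R$ ensures that $\mathbb P[S_T\notin\mathcal B]\le(1-\alpha)/4$. We have $|\mathcal B|\le C\lambda^{dk/2}$.

**Part 1.** Let $a$ be the least index with $\sqrt{n_a}\ge\Delta$, and put $k=\lceil(1+\delta)a\rceil$. Then $n_k\le C\Delta^{2+2\delta}\le T$ for large $\Delta$. Define
$$\nu(y)=\mathbb P[S_T=y\in\mathcal B,\ y\text{ accepted},\ G_{0,k}\cap G_{a,k}\mid\mathcal H],\qquad Z=\sum_y\nu(y).$$
For large $\Delta$, $\mathbb EZ\ge(1-\alpha)/2$. By Lemma B.3, each point has $\nu$-mass at most $\lambda^{-\rho k/2}$. Each ball of radius $\Delta$ about a count vector has mass at most $\pi_0=\lambda^{-\rho(k-a)/2}$, which tends to zero.

Hence, for each $y\in\mathcal B$, at least $(Z-\pi_0)\lambda^{\rho k/2}$ accepted points of $\mathcal B$ lie farther than $\Delta$ from $y$. Sum over the integer offsets with $\Delta\le\|v\|\le2R\sqrt{n_k}$. Jensen's inequality gives
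$$\sum_v\mathbb P[S_T+v\text{ accepted}]\ge\lambda^{\rho k/2}\,\mathbb E[Z(Z-\pi_0)]\ge c\lambda^{\rho k/2}.$$
There are at most $C\lambda^{dk/2}$ such offsets. For large $\Delta$, one of them is accepted with probability at least
$$c\lambda^{-(d-\rho)k/2}\ge c'\Delta^{-(d-\rho)(1+\delta)}\ge\Delta^{-\kappa-\varepsilon}.$$
Its norm is at most $C\Delta^{1+\delta}\le\Delta^{1+\varepsilon}$.

**Part 2.** If $F$ were constant, then $u$ would be constant and $\Sigma_e=0$. So some context $z^*$ has $c_0=\|F(z^*)-m\|>0$. Let $k$ be the least index with $c_0n_k/2\ge\Delta$.

The backend follows the nominal workload through $z_{T-n_k+1}$ and then always supplies $z^*$. It chooses $Y$ uniformly from $\mathcal B$. The joint law of $K$ and $\mathcal B$ is the same as under correct execution. Applying Lemma B.3 with $a=0$ to that execution shows that, for large $\Delta$, the expected number of accepted points in $\mathcal B$ is at least $\frac12(1-\alpha)\lambda^{\rho k/2}$. Thus $Y$ is accepted with probability at least
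$$c\lambda^{-(d-\rho)k/2}\ge c'\Delta^{-(d-\rho)/2}.$$

By preservation and Azuma's inequality, $S_T$ lies within $c_0n_k/4$ of $S_{T-n_k}+n_kF(z^*)$, except with probability $Ce^{-cn_k}$. Meanwhile $Y=S_{T-n_k}+n_km+O(\sqrt{n_k})$. Outside the exceptional event, $\|Y-S_T\|\ge c_0n_k/2\ge\Delta$. Subtracting its exponentially small probability proves the claim, since $d-\rho<\kappa+\varepsilon$. □

### B.7 Proof of Proposition 4.1

We may assume $v\ne0$. Using auxiliary coins, mark decisions independently so that each is marked with $x$ forced with probability $p_0$, and likewise for $x'$. A preserving selector outputs a forced route almost surely.

Condition on $K$, the set of marked times, and the contexts at all other times. If $n$ times are marked, then $S_T$ is a constant plus $Wv$, where $W\sim\mathrm{Binomial}(n,1/2)$. By unimodality, the total variation distance between $W$ and $W+1$ equals the largest binomial probability. This is at most $(n+1)^{-1/2}$. The distance between $W$ and $W+k$ is at most $|k|$ times as large.

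Since $n\sim\mathrm{Binomial}(T,2p_0)$, we have $\mathbb E[1/(n+1)]\le1/(2p_0T)$. By Jensen's inequality, the laws of $(K,S_T)$ and $(K,S_T+kv)$ are within $|k|/\sqrt{2p_0T}$ in total variation. □
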